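# Heredity in place of replication: sharp limits for inference in unreplicated factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The practice of letting negligible interactions stand in for replicates is almost as old as the factorial design. The design-based theory of Shi, Wang and Ding (2023) assumes sparse and hereditary effects, yet it still requires two units per treatment combination. We determine how much structure is needed to remove this requirement.

Consider a completely randomized $2^K$ design with one unit per combination and $K\to\infty$. At least $t$ effects, in unknown positions, are zero, and the others may have any size. The arm variances are at most a constant times their average $\sigma^2$, and the centered potential outcomes are bounded by $K\sigma$. We compare the shortest uniformly valid confidence interval for a main effect with the Wald interval that knows Neyman's variance bound.

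Under weak heredity, or none, if $t\sim c\,2^K/\sqrt{\log 2^K}$, the worst-case ratio of the lengths is asymptotically $(1+2\pi/c^2)^{1/2}$. Under strong heredity, the ratio falls from infinity to one at the quasi-polynomial threshold
$$T_K=\max_{u=0,1,2,\ldots}K^u(\log K)^{-2^{u-1}}=K^{\log_2\log K-\log_2\log\log K+O(1)},$$
and this threshold is sharp up to a factor $K^{o(1)}$. A single interval attains these limits and remains asymptotically valid for arbitrary effects.

## 1. Introduction

### 1.1. Unreplicated experiments: what can replace the replicates?

With one unit on each of its $Q=2^K$ treatment combinations, a factorial experiment gives an unbiased estimate of every effect. It gives no within-arm estimate of the error. The classical remedy relies on effect sparsity: most contrasts estimate zero, so the small ones reveal the noise level (Daniel, 1959; Box and Meyer, 1986; Lenth, 1989).

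Shi, Wang and Ding (2023), henceforth SWD, developed forward selection and Wald inference for factorial effects using only the randomization of the design. They assume at least two units per arm, $O(N^{\delta''})$ nonzero effects for sample size $N$ and some $\delta''<1/3$, and weak or strong heredity. The first assumption doubles the smallest possible experiment. The other two are the kind of structure that should make it unnecessary.

This raises a quantitative question. How many effects must vanish before an unreplicated experiment supports the same Wald interval, and does the form of heredity matter?

### 1.2. Contributions and literature review

We define the *price of no replication* as the smallest factor by which a uniformly valid interval must, in the worst case, exceed the Wald interval that knows Neyman's variance bound. All results are asymptotic in $K$ and assume Condition 1 below on the potential outcomes. There are three contributions.

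First, we construct a design-based interval that needs no replicates and is valid for arbitrary effects (Theorem 1). Shi and Ding (2022) handled unreplicated designs by grouping arms, which adds the variation of the arm means within groups to the variance estimate. Wang and Voss (2001, 2003) gave adaptive intervals with exact coverage under independent errors, designed to work well when the effects are sparse. Our interval can have the oracle length when almost every effect is nonzero.

Second, we find the exact price under weak heredity, and show that it equals the price without heredity (Theorem 2). The closest work concerns the noise level in a Gaussian sequence model. The use of the empirical characteristic function there is due to Jin and Cai (2007), Cai and Jin (2010) and Comminges et al. (2021). For unrestricted nonzero means, Kotekal and Gao (2024) obtained the minimax rate when fewer than half of the means are nonzero. Carpentier et al. (2021) allowed a vanishing fraction of null observations when all shifts have the same sign. We treat a vanishing fraction of zeros with arbitrary signs, find the exact constant, and allow the dependent, heteroskedastic errors produced by randomization. Our lower bound follows this literature in matching characteristic functions on a long interval.

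Third, we show that strong heredity lowers the number of zeros needed from about $2^K/\sqrt K$ to $T_K$, and no further (Theorem 3). This is the main result, and we know of no earlier threshold of this kind. The least favorable zeros form a random simplicial complex of the type studied by Farber and Mead (2019). The matching upper bound is an extremal statement about arbitrary complexes (Proposition 1). It uses the cylinder intersections of Babai, Nisan and Szegedy (1992), and removes one constraint at a time as in hypergraph counting lemmas (Gowers, 2007).

### 1.3. Notation

Limits are as $K\to\infty$, and $K$ is always taken large enough. Logarithms are natural unless a base is shown. Write $[K]=\{1,\ldots,K\}$, $A^c=[K]\setminus A$ and $[x]_+=\max(x,0)$. For a tuple $x$, the tuple $x_{-c}$ omits coordinate $c$. In inequalities, $C$ denotes a constant that does not depend on $K$. Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

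## 2. Setup of unreplicated factorial designs

### 2.1. Potential outcomes and null effects

There are $Q=2^K$ units, and unit $i$ has a fixed potential outcome $Y_i(z)$ for each $z\in\{-1,1\}^K$. Define
$$\bar Y(z)=\frac1Q\sum_iY_i(z),\qquad \varepsilon_i(z)=Y_i(z)-\bar Y(z),\qquad S(z,z')=\frac1{Q-1}\sum_i\varepsilon_i(z)\varepsilon_i(z'),$$
and let $\sigma^2=Q^{-1}\sum_zS(z,z)$.

For $A\subset[K]$, let $g_A(z)=\prod_{k\in A}z_k$, and let $G$ be the matrix with columns $g_A$. The factorial effects are $\tau_A=Q^{-1}g_A^\top\bar Y$. A nonempty set $A$ is *null* if $\tau_A=0$. The *parents* of $A$ are its subsets of size $|A|-1$.

**Condition 1 (Regularity).** For a fixed $\kappa>1$,
$$\sigma>0,\qquad \max_zS(z,z)\le\kappa\sigma^2,\qquad \max_{i,z}|\varepsilon_i(z)|\le K\sigma .$$

Condition 1 is scale-free and does not restrict the effects. For large $K$ it follows from Condition 3(ii) of SWD, which bounds the centered outcomes by a constant and the arm variances from below. It also admits normally distributed outcomes, which our lower bounds use.

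**Condition 2 (Heredity).** For every $A$ with $|A|\ge2$ and $\tau_A\ne0$:

- *weak heredity:* some parent of $A$ has a nonzero effect;
- *strong heredity:* every parent of $A$ has a nonzero effect.

For $t=t_K\le Q-2$, let $\mathcal P(t)$ contain the populations that satisfy Condition 1 and have at least $t$ null effects. Let $\mathcal P_{\rm w}(t)$ and $\mathcal P_{\rm s}(t)$ be its weakly and strongly hereditary subclasses.

### 2.2. Treatment assignment and the price of no replication

Combination $z$ is given to unit $\iota(z)$, where $\iota$ is a uniformly random bijection. We observe $y(z)=Y_{\iota(z)}(z)$ and compute $\hat\tau_A=Q^{-1}g_A^\top y$. It is convenient to rescale:
$$X_A=\sqrt Q\,\hat\tau_A,\qquad \theta_A=\sqrt Q\,\tau_A,\qquad \xi_A=X_A-\theta_A .$$

The vector $y$ has mean $\bar Y$ and covariance $\operatorname{diag}\{S(z,z)\}-S/Q$ (Li and Ding, 2017). Since $Q^{-1/2}G$ is orthogonal, the covariance $\Sigma$ of $\xi$ satisfies
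$$\Sigma\preccurlyeq\kappa\sigma^2I,\qquad \Sigma_{AA}=\sigma^2-s_A^2,\qquad \sum_As_A^2=\sigma^2, \tag{1}$$
where $s_A^2=Q^{-2}g_A^\top Sg_A$.

Thus $v^2=\sigma^2/Q$ is Neyman's bound for the variance of $\hat\tau_A$. It is the quantity that the variance estimator of SWD targets, evaluated at one unit per arm. Our benchmark is the oracle interval $\hat\tau_A\pm z_\alpha v$.

**Definition 1.** A sequence of intervals $I$ for $\tau_{\{1\}}$ is *honest* over a class $\mathcal C$ if
$$\liminf_K\inf_{\mathcal C}\mathbb P\{\tau_{\{1\}}\in I\}\ge1-\alpha .$$
It *attains* $\lambda$ if also $\sup_{\mathcal C}\mathbb P\{|I|>2\lambda z_\alpha v\}\to0$. The price $\Lambda(\mathcal C)$ is the infimum of the attainable $\lambda$, with $\inf\varnothing=\infty$.

### 2.3. An example with three factors

**Example 1.** Let $K=3$ and assume strong heredity. If $\tau_{\{1\}}=0$, then $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$ are null too. The complements of these four sets are the subsets of $\{2,3\}$. In general, strong heredity says that
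$$\Delta=\{A^c:A\text{ is null}\}$$
is closed under taking subsets, so it is a simplicial complex.

In particular, if any effect is null, then the highest interaction is null. One might use its contrast as one degree of freedom for error, but this can fail under randomization. If $\varepsilon_i(z)=z_1z_2z_3e_i$ with $\sum_ie_i=0$, then $\hat\tau_{\{1,2,3\}}$ has variance zero, while every other estimate has variance $v^2$.

## 3. Variance estimation without replicates

### 3.1. A pooling procedure

A *pool* is a nonempty collection $\mathbb A$ of subsets of $[K]$. Its *null fraction* is the proportion of its members that are null. Define
$$\hat\varphi_{\mathbb A}(\omega)=\frac1{|\mathbb A|}\sum_{A\in\mathbb A}\cos(\omega X_A).$$

Whatever the effects are, noise of level $\sigma$ keeps $\hat\varphi_{\mathbb A}(u/\sigma)$ approximately below $e^{-u^2/2}$. We take the largest noise level compatible with this constraint. For a family $\mathcal F$ of pools and a tolerance $\eta\in(0,1)$, let
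$$\hat\sigma(\mathcal F,\eta)=\sup\Big\{s>0:\ \int_0^{\log(1/\eta)}\big[\hat\varphi_{\mathbb A}(u/s)-e^{-u^2/2}\big]_+\frac{du}u\le\eta\ \text{ for all }\mathbb A\in\mathcal F\Big\}, \tag{2}$$
with $\sup\varnothing=0$. Set
$$J=\lceil4\log_2\log K\rceil,\qquad r=\exp\{\log K/(\log\log K)^2\}.$$

**Algorithm 1 (Pooled interval).**

1. *Global pool.* Let $\mathcal F_0$ consist of the single pool of all subsets of $[K]$. Put $\eta_0=K^7Q^{-1/2}$.
2. *Cubes.* Let $\mathcal F_1$ consist of the pools $\{A^c:A\subset B\}$ with $|B|=J$. Put $\eta_1=1/\log K$.
3. *Cylinders.* For $2\le k\le J$ and sets $\mathcal B_1,\ldots,\mathcal B_k\subset[K]^{k-1}$ of total size $w\ge1$, form
$$\mathbb A=\big\{\{x_1,\ldots,x_k\}^c:\ x\in[K]^k,\ x_{-j}\in\mathcal B_j\text{ for all }j\le k\big\}.$$
Include $\mathbb A$ in $\mathcal F_2$ if $|\mathbb A|\ge rw$. Put $\eta_2=r^{-1/4}$.
4. Let $\hat\sigma=\min_{j=0,1,2}\hat\sigma(\mathcal F_j,\eta_j)$, and return $I_A=[\hat\tau_A\pm z_\alpha\hat\sigma/\sqrt Q]$.

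The algorithm uses neither $t$ nor $\kappa$, and it need not know whether heredity holds. Each pool is large compared with the length of its description, which prevents the search from finding a spuriously quiet pool.

### 3.2. Validity for arbitrary effects

**Theorem 1 (Validity).** Uniformly over populations satisfying Condition 1 and over $A\subset[K]$,
$$\mathbb P\{\hat\sigma\ge\sigma\}\to1,\qquad \mathbb P\{\tau_A\in I_A\}\ge1-\alpha-o(1).$$

Sparsity and heredity therefore affect only the length of the interval. The next two sections show that this length is optimal.

## 4. Inference under weak heredity

**Theorem 2 (Exact price).** If $t\sqrt{\log Q}/Q\to c\in[0,\infty]$, then
$$\Lambda\{\mathcal P_{\rm w}(t)\}=\Lambda\{\mathcal P(t)\}=\Big(1+\frac{2\pi}{c^2}\Big)^{1/2}.$$
Algorithm 1 attains every $\lambda$ above this value, over both classes.

The oracle length is thus available when the fraction of null effects is of larger order than $K^{-1/2}$. When the fraction is of smaller order, no constant multiple of that length is attainable. Weak heredity changes neither the order nor the constant.

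The lower bound hides the zeros in a lattice. The data resolve frequencies only up to about $\sqrt{\log Q}/\sigma$. Effects $\theta_A$ on a lattice of spacing about $2\pi\sigma/\sqrt{\log Q}$ can therefore pass for additional noise, although a fraction of them are exactly zero.

## 5. Inference under strong heredity

### 5.1. An all-or-nothing threshold

Recall that $T_K=\max_uK^u(\log K)^{-2^{u-1}}$, with the maximum over integers $u\ge0$.

**Theorem 3 (Sharp threshold).** Fix $\epsilon\in(0,1)$.

(i) If $t\ge K^\epsilon T_K$, then $\hat\sigma/\sigma\to1$ in probability, uniformly over $\mathcal P_{\rm s}(t)$, and $\Lambda\{\mathcal P_{\rm s}(t)\}=1$.

(ii) If $t\le K^{-\epsilon}T_K$, then $\Lambda\{\mathcal P_{\rm s}(t)\}=\infty$. Moreover, for every $I$ that is honest over $\mathcal P_{\rm s}(t)$ and every fixed $\ell>0$,
$$\liminf_K\sup_{\mathcal P_{\rm s}(t)}\mathbb P\{|I|>2\ell v\}\ge1-\alpha .$$

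The two heredity principles lead to the same conclusions in the theorems of SWD. Here they are exponentially far apart: weak heredity needs $Q^{1-o(1)}$ null effects, whereas strong heredity needs $Q^{o(1)}$.

The form of $T_K$ comes from the lower bound. Among the few interactions of order close to $K$, a lattice can hide zeros that occur with probability $p=(\log K)^{-1/2+o(1)}$. An effect of order $K-u$ can be null only if all $2^u$ effects containing it are null. About $K^up^{2^u}$ effects of that order qualify, and $T_K$ is essentially the largest of these counts.

The next proposition shows that no arrangement of the zeros can hide substantially more of them. It involves no probability.

**Proposition 1 (Counting null effects).** Let $\rho=(\log\log K)^2/\sqrt{\log K}$. Suppose that strong heredity holds, that no pool in $\mathcal F_1$ is entirely null, and that every pool in $\mathcal F_2$ has null fraction at most $\rho$. Then there are at most $K^{o(1)}T_K$ null effects, where the $o(1)$ term depends only on $K$.

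### 5.2. Forward selection without replicates

The forward procedure of SWD runs through the orders $d=1,\ldots,D$. At order $d$, it applies two-sided Bonferroni tests of total level $\alpha_d$ to the effects admitted by heredity. We use $\hat\sigma/\sqrt Q$ for each standard error, with normal critical values.

**Corollary 1.** Fix $D$, $\delta>-1/2$ and $\delta'>0$, and let each $\alpha_d$ be of order $Q^{-\delta'}$. Assume Condition 1 and the heredity principle used by the procedure. Suppose that every nonzero effect of order $1,\ldots,D$ has $|\tau_A|\ge\sigma Q^\delta$. Suppose also that the number $t$ of null effects satisfies $t\sqrt K/Q\to\infty$, or that strong heredity holds and $t\ge K^\epsilon T_K$ for a fixed $\epsilon>0$. Then, with probability tending to one, the procedure selects exactly the nonzero effects of order $1,\ldots,D$.

## 6. Discussion

For inference on individual factorial effects, the replication assumed by SWD can be removed with far less sparsity than they impose. Theorems 2 and 3 locate the point at which this stops being possible.

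The results have several limits. They are asymptotic, and the tuning in Algorithm 1 is not calibrated for small $K$. The search over cylinders establishes what is statistically attainable, but we do not have an efficient implementation. The lower bounds use normal outcomes and small nonzero interactions, so they do not cover classes with uniformly bounded outcomes or a minimum size for all nonzero effects. Finally, we do not treat general linear combinations of effects, whose variances involve the off-diagonal entries of $\Sigma$.

# Supplementary material

## A. Proofs

Section A.1 collects the probabilistic tools, and Section A.3 collects the tools for the lower bounds. The other sections prove the results of the main text. The procedure is scale-equivariant, so we take $\sigma=1$ in all proofs of upper bounds.

### A.1. Preliminaries: normal approximation and pooled contrasts

The random transposition walk on permutations of $Q$ objects has spectral gap $2/Q$ (Diaconis and Shahshahani, 1981). Equivalently, if $\iota^{zz'}$ exchanges the units at $z$ and $z'$, then every function $F$ satisfies
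$$\operatorname{Var}F(\iota)\le\frac1{4Q}\sum_{z,z'}\mathbb E\{F(\iota^{zz'})-F(\iota)\}^2. \tag{3}$$

The first lemma is a standard exchangeable-pair argument in the style of Chatterjee and Meckes (2008). We prove it because $\Sigma$ may be singular.

**Lemma 1.** Assume Condition 1. Restrict $\xi$ to any $n$ coordinates, and let $\zeta$ be a centered normal vector with the same covariance.

(a) If all second and third partial derivatives of a smooth $f$ are bounded by $M$, then $|\mathbb Ef(\xi)-\mathbb Ef(\zeta)|\le CMn^3K^3Q^{-1/2}$.

(b) If $f$ is $M$-Lipschitz in the Euclidean norm, then $|\mathbb Ef(\xi)-\mathbb Ef(\zeta)|\le CMn^3K^3Q^{-1/6}$.

*Proof.* Let $d^{zz'}=\xi(\iota^{zz'})-\xi(\iota)$. Its coordinates are bounded by $\bar d=4K/\sqrt Q$. Since $\sum_i\varepsilon_i(z)=0$, we have $\sum_{z,z'}d^{zz'}=-2Q\xi$. For any function $h$, exchangeability gives $\mathbb E[d_A^{zz'}\{h(\xi+d^{zz'})+h(\xi)\}]=0$. Hence
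$$\mathbb E\{\xi_Ah(\xi)\}=\frac1{4Q}\sum_{z,z'}\mathbb E\big[d_A^{zz'}\{h(\xi+d^{zz'})-h(\xi)\}\big].$$

Put $\Gamma_{AB}=(4Q)^{-1}\sum_{z,z'}d_A^{zz'}d_B^{zz'}$. Taking $h$ linear shows that $\mathbb E\Gamma_{AB}=\Sigma_{AB}$. A transposition alters at most $4Q$ terms of the sum, so it changes $\Gamma_{AB}$ by at most $2\bar d^2$. By (3), $\operatorname{Var}\Gamma_{AB}\le Q\bar d^4$.

If the first and second partial derivatives of $h$ are bounded by $M$, Taylor's formula now gives
$$\Big|\mathbb E\{\xi_Ah(\xi)\}-\sum_B\Sigma_{AB}\mathbb E\,\partial_Bh(\xi)\Big|\le M(n\sqrt Q\,\bar d^2+n^2Q\bar d^3)\le CMn^2K^3Q^{-1/2}. \tag{4}$$

Take $\zeta$ independent of $\xi$, and let $V_a=\sqrt a\,\xi+\sqrt{1-a}\,\zeta$. Gaussian integration by parts yields
$$\frac d{da}\mathbb Ef(V_a)=\frac12\sum_A\Big[a^{-1/2}\mathbb E\{\xi_A\partial_Af(V_a)\}-\sum_B\Sigma_{AB}\mathbb E\,\partial_{AB}f(V_a)\Big].$$
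Conditionally on $\zeta$, apply (4) to $h(x)=a^{-1/2}\partial_Af(\sqrt a\,x+\sqrt{1-a}\,\zeta)$. Integrating over $a\in(0,1)$ proves (a).

For (b), convolve $f$ with $N(0,Q^{-1/3}I)$. This changes $f$ by at most $M\sqrt n\,Q^{-1/6}$, and the result has second and third partial derivatives bounded by $CMQ^{1/3}$. Apply (a). ∎

Write $U=\log(1/\eta)$ and $\varphi_{\mathbb A}(\omega)=|\mathbb A|^{-1}\sum_{A\in\mathbb A}\cos(\omega\theta_A)$. Define
$$H_{\mathbb A}=\int_0^U\big|\hat\varphi_{\mathbb A}(u)-e^{-u^2/2}\varphi_{\mathbb A}(u)\big|\frac{du}u .$$

**Lemma 2.** For each of the three pairs $(\mathcal F,\eta)$ in Algorithm 1, $\mathbb P\{\max_{\mathbb A\in\mathcal F}H_{\mathbb A}\le\eta\}\to1$ uniformly under Condition 1.

*Proof.* Let $\zeta\sim N(0,\Sigma)$. Then $\mathbb E\cos\{u(\theta_A+\zeta_A)\}=e^{-u^2(1-s_A^2)/2}\cos(u\theta_A)$. By (1),
$$\Big|\frac1{|\mathbb A|}\sum_{A\in\mathbb A}\mathbb E\cos\{u(\theta_A+\zeta_A)\}-e^{-u^2/2}\varphi_{\mathbb A}(u)\Big|\le\frac{u^2}{2|\mathbb A|}. \tag{5}$$

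*Step 1: the global pool.* Regard $F=\hat\varphi_{\mathbb A}(u)$ as a function of $y$. Since $X$ is an orthogonal transform of $y$, we have $\|\nabla F\|_2\le u/\sqrt Q$, and the Hessian has operator norm at most $u^2/Q$.

A transposition changes two coordinates of $y$, each by at most $2K$. It therefore changes $F$ by at most
$$2K(|\partial_zF|+|\partial_{z'}F|)+4K^2u^2/Q .$$
By (3), $\operatorname{Var}F\le C(K^2u^2+K^4u^4)/Q$.

Lemma 1(a) with $n=1$, together with (5), gives
$$|\mathbb EF-e^{-u^2/2}\varphi_{\mathbb A}(u)|\le C(u^2+u^3)K^3Q^{-1/2}.$$
Since $U\le K$, it follows that $\mathbb EH_{\mathbb A}\le CK^6Q^{-1/2}=C\eta_0/K$. Markov's inequality completes this case.

*Step 2: cubes and cylinders with normal errors.* As a function of the error vector, $H_{\mathbb A}$ is Lipschitz with constant $U/\sqrt{|\mathbb A|}$. The Gaussian Poincaré inequality, (1) and (5) give
$$\mathbb EH_{\mathbb A}(\zeta)\le U\sqrt{\kappa/|\mathbb A|}+U^2/(4|\mathbb A|).$$
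In both families $|\mathbb A|\ge\eta^{-4}$, so this is at most $\eta/4$. Gaussian concentration then gives
$$\mathbb P\{H_{\mathbb A}(\zeta)>\eta/2\}\le\exp\{-\eta^2|\mathbb A|/(32\kappa U^2)\}.$$

There are at most $K^J$ cubes. There are at most $JK^{Jw}$ cylinders with a description of total size $w$. The two union bounds are therefore
$$K^J\exp\Big\{-\frac{(\log K)^2}{32\kappa(\log\log K)^2}\Big\}\quad\text{and}\quad\sum_{w\ge1}JK^{Jw}\exp\Big\{-\frac{w\sqrt r}{2\kappa(\log r)^2}\Big\}.$$
Both tend to zero, because $J=O(\log\log K)$ and $r$ exceeds every power of $\log K$.

*Step 3: return to the randomization distribution.* Cubes and cylinders involve only $n\le(K+1)^J=Q^{o(1)}$ coordinates. The function
$$f=\min\big\{1,\ [2\eta^{-1}\max_{\mathbb A\in\mathcal F}H_{\mathbb A}-1]_+\big\}$$
is $2K$-Lipschitz, since $U/\eta\le K$. Step 2 shows that $\mathbb Ef(\zeta)\to0$, so Lemma 1(b) gives $\mathbb Ef(\xi)\to0$. Finally, $f=1$ whenever $\max_{\mathbb A}H_{\mathbb A}>\eta$. ∎

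The next lemma is deterministic.

**Lemma 3.** Suppose that $H_{\mathbb A}\le\eta$ for all $\mathbb A\in\mathcal F$.

(a) We have $\hat\sigma(\mathcal F,\eta)\ge1$.

(b) Fix $b>0$ and $\delta\in(0,1)$, and let $\eta$ be small enough in terms of $b$ and $\delta$. If some pool in $\mathcal F$ has null fraction
$$p\ge(1+\delta)\Big\{\frac{\pi}{b^2\log(1/\eta)}\Big\}^{1/2},$$
then $\hat\sigma(\mathcal F,\eta)\le\sqrt{1+b^2}$.

*Proof.* Since $\varphi_{\mathbb A}\le1$, the value $s=1$ is feasible in (2). This proves (a).

For (b), put $\lambda=\sqrt{1+b^2}$ and suppose that some $s>\lambda$ is feasible. Let $\Omega^2=(2-\delta)U$ and $W=\min(\Omega,U/s)$. For small $\eta$ we have $U\ge\lambda\Omega$, and hence $W\sqrt{s^2-1}\ge\Omega b$.

Take the pool $\mathbb A$ with null fraction $p$. Feasibility and the bound on $H_{\mathbb A}$ give
$$e^{-\omega^2/2}\varphi_{\mathbb A}(\omega)\le e^{-s^2\omega^2/2}+\operatorname{err}(\omega)\quad(0<\omega\le W),$$
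where $\operatorname{err}\ge0$ and $\int_0^W\operatorname{err}(\omega)\,d\omega/\omega\le2\eta$.

The Fejér kernel
$$\frac2W\int_0^W\Big(1-\frac\omega W\Big)\cos(\omega x)\,d\omega=\Big\{\frac{\sin(Wx/2)}{Wx/2}\Big\}^2$$
is nonnegative and equals one at $x=0$. Averaging it over $x=\theta_A$, $A\in\mathbb A$, yields
$$p\le\frac{\sqrt{2\pi}}{W\sqrt{s^2-1}}+4\eta e^{\Omega^2/2}\le(1-\delta/2)^{-1/2}\Big(\frac\pi{b^2U}\Big)^{1/2}+4\eta^{\delta/2}.$$
Since $(1-\delta/2)^{-1/2}<1+\delta$, this contradicts the assumption on $p$ for small $\eta$. ∎

### A.2. Proof of Theorem 1

Lemmas 2 and 3(a) give $\mathbb P\{\hat\sigma\ge1\}\to1$.

Apply Lemma 1(b) to a $K$-Lipschitz function lying between the indicators of $\{|x|>z_\alpha\}$ and $\{|x|>z_\alpha-1/K\}$. Because $\Sigma_{AA}\le1$, this gives $\mathbb P\{|\xi_A|>z_\alpha\}\le\alpha+o(1)$ uniformly. The coverage claim follows. ∎

### A.3. Two lemmas for the lower bounds

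The first lemma embeds a pair of normal experiments in the finite-population framework.

**Lemma 4.** Fix $b\ge0$ and put $\lambda=\sqrt{1+b^2}$. Let $\mathcal C$ be one of the three classes in Section 2.1. Suppose that there are laws $\Pi_0,\Pi_1$ for $(\theta_A)_{A\ne\{1\}}$ with the following properties.

(a) Under each law, with probability tending to one, the vector completed by any $\theta_{\{1\}}\neq0$ has the number of null effects and the heredity required by $\mathcal C$.

(b) To a draw from $\Pi_j$, add independent centered normal errors with variance $1$ at $A=[K]$ and variance $1+jb^2$ elsewhere. The total variation distance between the two resulting laws tends to zero.

Then every $I$ that is honest over $\mathcal C$ satisfies, for every $\ell>0$,
$$\liminf_K\sup_{\mathcal C}\mathbb P\{|I|>2\ell v\}\ge2\{\Phi(z_\alpha)-\Phi(\ell/\lambda)\}. \tag{6}$$
In particular, $\Lambda(\mathcal C)\ge\lambda$.

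*Proof.* Fix $\gamma>0$. For $j=0,1$, draw the effects from $\Pi_j$, and independently draw $\theta_{\{1\}}\sim N\{0,\gamma^2+(1-j)b^2\}$. Let $e_i(z)$ and $e_i$ be further independent standard normal variables, with averages $\bar e(z)$ and $\bar e$ over $i$. Define a population by $\bar Y=Q^{-1/2}G\theta$ and
$$\varepsilon_i(z)=(1-1/Q)^{-1/2}\{e_i(z)-\bar e(z)\}+jb\,g_{[K]}(z)(e_i-\bar e).$$
Its finite-population effects are exactly $\theta/\sqrt Q$.

Each $S(z,z)$ is $\{(1-1/Q)^{-1}+jb^2\}$ times a $\chi^2_{Q-1}/(Q-1)$ variable. Tail bounds and a union bound show that the $S(z,z)$ converge in probability to $1+jb^2$, uniformly in $z$. They also show that $\max_{i,z}|\varepsilon_i(z)|=O_{\mathbb P}(\sqrt K)$. Hence the population belongs to $\mathcal C$ with probability tending to one.

Let $\mathbb P_j$ be the joint law of the population and the assignment. Given $\iota$ and $\theta$, the vector $y-\bar Y$ is centered normal with covariance
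$$I+jb^2(I-g_{[K]}g_{[K]}^\top/Q).$$
Thus $\iota$ is independent of $(\theta,X)$, and $\xi$ has the error law in (b). Also, $X_{\{1\}}$ is independent of the other coordinates and has the same law for both $j$. The laws of the observed data under $\mathbb P_0$ and $\mathbb P_1$ are therefore at total variation distance $o(1)$.

Let $\beta_K$ be the supremum in (6), and fix $\ell'>\ell$. Under $\mathbb P_0$ we have $\sigma\to1$ in probability, so
$$\mathbb P_1\{\sqrt Q|I|>2\ell'\}=\mathbb P_0\{\sqrt Q|I|>2\ell'\}+o(1)\le\beta_K+o(1).$$

Under $\mathbb P_1$, the conditional law of $\theta_{\{1\}}$ given the data is normal with variance $\lambda_\gamma^2=(\lambda^{-2}+\gamma^{-2})^{-1}$. An interval of length at most $2\ell'$ has conditional probability at most $2\Phi(\ell'/\lambda_\gamma)-1$. Honesty therefore implies
$$1-\alpha\le\beta_K+2\Phi(\ell'/\lambda_\gamma)-1+o(1).$$
Let $K\to\infty$, and then let $\gamma\to\infty$ and $\ell'\downarrow\ell$. ∎

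Taking $b=0$ and $\theta_A=0$ for all $A\ne\{1\}$ gives $Q-2$ null effects and strong heredity. Hence, for all three classes,
$$\Lambda(\mathcal C)\ge1. \tag{7}$$

The second lemma constructs priors with a hidden atom at zero. Fix $b,L>0$ and define the densities
$$q_1(x)=\frac{1-\cos Lx}{\pi Lx^2},\qquad q_0=q_1*N(0,b^2),\qquad f=q_0*N(0,1)=q_1*N(0,1+b^2).$$
The characteristic functions are $\tilde q_1(\omega)=[1-|\omega|/L]_+$ and $\tilde q_0(\omega)=\tilde q_1(\omega)e^{-b^2\omega^2/2}$. Fourier inversion gives
$$0<q_0(0)\le q_1(0),\qquad \lim_{L\to\infty}q_0(0)=\frac1{b\sqrt{2\pi}}. \tag{8}$$

**Lemma 5.** For $\Omega\ge2L+1$, put $h=2\pi/\Omega$, and let $\mu_j$ place mass $hq_j(kh)$ at $kh$ for each integer $k$. Then $\mu_j$ is a probability measure, and the density $f_j=\mu_j*N(0,1+jb^2)$ satisfies
$$\int\frac{(f_j-f)^2}f\le C\,\Omega\,e^{-(\Omega-L)^2},$$
where $C$ depends only on $b$ and $L$.

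*Proof.* We have $q_j(x)=O(x^{-2})$, and $\tilde q_j$ is continuous and supported on $[-L,L]$. Poisson summation shows that $\mu_j$ has Fourier transform $\sum_{l\in\mathbb Z}\tilde q_j(\omega+l\Omega)$. This equals one at $\omega=0$.

The Fourier transform of $f_j-f$ is
$$\psi(\omega)=e^{-(1+jb^2)\omega^2/2}\sum_{l\ne0}\tilde q_j(\omega+l\Omega).$$
It is Lipschitz and vanishes for $|\omega|\le\Omega-L$. The summands have disjoint supports, so $|\psi|+|\psi'|\le C(1+|\omega|)e^{-\omega^2/2}$ almost everywhere.

Restricting the convolution that defines $f$ to one period of $\cos Lx$ shows that $f(x)\ge C^{-1}(1+x^2)^{-1}$. By Plancherel's identity,
$$\int\frac{(f_j-f)^2}f\le C\int(|\psi|^2+|\psi'|^2)\le C\int_{\Omega-L}^\infty(1+\omega^2)e^{-\omega^2}d\omega\le C\,\Omega\,e^{-(\Omega-L)^2}.\qquad∎$$

**Lattice priors.** Let $\mathbb L$ be a collection of sets that contains neither $\{1\}$ nor $[K]$. Under $\Pi_j$, set $\theta_{[K]}=0$. Draw $\theta_A\sim\mu_j$ for $A\in\mathbb L$, and $\theta_A\sim q_j$ for the remaining $A\ne\{1\}$, all independently. A coordinate in $\mathbb L$ is zero with probability
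$$p_j=2\pi q_j(0)/\Omega .$$

After the errors are added, the coordinates outside $\mathbb L$ have the same law for both $j$. By Lemma 5 and the product formula for the chi-square divergence, Lemma 4(b) holds whenever
$$|\mathbb L|\,\Omega\,e^{-(\Omega-L)^2}\to0. \tag{9}$$

### A.4. Proof of Theorem 2

*Upper bound.* Let $c>0$ and fix $b>\sqrt{2\pi}/c$. The global pool has null fraction at least $t/Q$, and $\log(1/\eta_0)\sim\frac12\log Q$. The hypothesis of Lemma 3(b) therefore holds for a small $\delta$.

By Lemma 2, $\hat\sigma\le\sqrt{1+b^2}$ with probability tending to one, uniformly over $\mathcal P(t)$. Theorem 1 gives honesty.

*Lower bound.* The case $c=\infty$ is (7). Otherwise fix $0<b<\sqrt{2\pi}/c$. By (8), we can choose $L$ and $\delta>0$ with $2\pi q_0(0)/(1+\delta)>c$. Use the lattice priors with
$$\mathbb L=\{A:K/3\le|A|<K\},\qquad\Omega=(1+\delta)\sqrt{\log Q}.$$
Then (9) holds.

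The number of zeros in $\mathbb L$ is binomial with parameters $|\mathbb L|\sim Q$ and $p_j\ge p_0$. Since $p_0\sqrt{\log Q}$ is a constant greater than $c$, this number exceeds $t$ with probability tending to one.

Weak heredity can fail only if some set $A$ with $|A|\ge2$ has all its parents null. Almost surely this requires $|A|>K/3$. Its probability is therefore at most $2^Kp_1^{K/3}$, which tends to zero because $p_1\to0$.

Lemma 4 gives $\Lambda\{\mathcal P_{\rm w}(t)\}\ge\sqrt{1+b^2}$. Let $b\uparrow\sqrt{2\pi}/c$, and use $\mathcal P_{\rm w}(t)\subset\mathcal P(t)$. ∎

### A.5. Proof of Proposition 1

Recall the complex $\Delta$ from Example 1. No cube is entirely null, so every member of $\Delta$ has size less than $J$. Fix $1\le i<J$, and let $f_i$ be the number of members of size $i$.

A uniformly random coloring of $[K]$ with $i$ colors gives distinct colors to the elements of a given $i$-set with probability $i!/i^i\ge e^{-i}$. So there is a partition $V_1,\ldots,V_i$ of $[K]$ such that at least $e^{-i}f_i$ of these members have one element in each part.

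For $P\subset[i]$ and a family $\mathcal D$ of subsets of $P$, each of size at least two, define
$$n(P,\mathcal D)=\#\Big\{x\in\prod_{j\in P}V_j:\ \{x_j:j\in F\}\in\Delta\text{ for all }F\in\mathcal D\Big\}.$$
Write $\mathcal D[P']$ for the members of $\mathcal D$ contained in $P'$.

*Step 1: removing one constraint.* Let $F\in\mathcal D$ be maximal under inclusion. We claim that
$$n(P,\mathcal D)\le\rho\,n(P,\mathcal D\setminus\{F\})+r\sum_{j\in F}n(P\setminus\{j\},\mathcal D[P\setminus\{j\}]). \tag{10}$$

Fix the coordinates $x'$ outside $F$. Let $E$ be the set of $x\in\prod_{j\in F}V_j$ for which $(x,x')$ satisfies all constraints in $\mathcal D\setminus\{F\}$. Put $\mathcal B_j=\{x_{-j}:x\in E\}$ for $j\in F$. Then
$$E=\{x\in[K]^F:\ x_{-j}\in\mathcal B_j\text{ for all }j\in F\}.$$
To see this, take $x$ in the right-hand side. It lies in $\prod_{j\in F}V_j$ because $|F|\ge2$. By maximality, each other member of $\mathcal D$ omits some $j\in F$. The corresponding constraint depends only on $(x_{-j},x')$, so it holds because $x_{-j}\in\mathcal B_j$.

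The parts are disjoint, so distinct tuples in $E$ define distinct effects. If $E$ is nonempty and $|E|\ge r\sum_j|\mathcal B_j|$, these effects form a pool in $\mathcal F_2$. At most $\rho|E|$ of the tuples then satisfy the constraint $F$. In every case, the number satisfying it is at most $\rho|E|+r\sum_j|\mathcal B_j|$.

Now sum over $x'$. Each pair $(x_{-j},x')$ with $x_{-j}\in\mathcal B_j$ satisfies all constraints in $\mathcal D[P\setminus\{j\}]$. This proves (10).

*Step 2: solving the recursion.* Put $R=rJ2^J$ and
$$\Psi(P,\mathcal D)=\max_{P'\subset P}K^{|P'|}\rho^{|\mathcal D[P']|}R^{|P\setminus P'|}.$$
We show by induction on $|\mathcal D|$ that
$$n(P,\mathcal D)\le(1+2^{-J})^{|\mathcal D|}\,\Psi(P,\mathcal D). \tag{11}$$

For $\mathcal D=\varnothing$, we have $n(P,\varnothing)\le K^{|P|}\le\Psi(P,\varnothing)$. For the inductive step, the definition of $\Psi$ and $\rho\le1$ give
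$$\rho\,\Psi(P,\mathcal D\setminus\{F\})\le\Psi(P,\mathcal D),\qquad R\,\Psi(P\setminus\{j\},\mathcal D[P\setminus\{j\}])\le\Psi(P,\mathcal D).$$
Every family on the right of (10) is smaller than $\mathcal D$, and $r|F|/R\le2^{-J}$. This proves (11).

*Step 3: counting the members of $\Delta$.* Take $P=[i]$, and let $\mathcal D$ contain all its subsets of size at least two. Since $\Delta$ is closed under subsets, $e^{-i}f_i\le n(P,\mathcal D)$. A set $P'$ of size $u$ contains $2^u-u-1$ members of $\mathcal D$, and $|\mathcal D|\le2^J$. Hence
$$f_i\le(eR/\rho)^J\max_{u\ge0}K^u\rho^{2^u}=K^{o(1)}\max_{u\ge0}K^u\rho^{2^u},$$
where we used $J\log(eR/\rho)=O(\log K/\log\log K)$.

Define
$$a_K=\frac{\log\log K}{2\log K},\qquad\text{so that}\qquad \frac{\log T_K}{\log K}=\max_{u\ge0}(u-2^ua_K). \tag{12}$$
We have $\rho=K^{-a'}$ with $a'/a_K\to1$. The maximizer of $u-2^ua'$ satisfies $2^ua'\le2$, as comparison with $u-1$ shows. Replacing $a'$ by $a_K$ at this maximizer changes the value by $o(1)$.

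Thus $f_i\le K^{o(1)}T_K$. Summing over $i<J$ completes the proof. ∎

Formula (12) also gives $\log T_K/\log K=\log_2(1/a_K)+O(1)$, which is the expansion stated in the abstract.

### A.6. Proof of Theorem 3

*Part (i).* By Proposition 1, every population in $\mathcal P_{\rm s}(t)$ has either a cube with null fraction one or a cylinder with null fraction above $\rho$. Moreover,
$$\log(1/\eta_1)\to\infty,\qquad\rho\sqrt{\log(1/\eta_2)}=\tfrac12\log\log K\to\infty .$$
In either case Lemma 3(b) applies for every fixed $b>0$. Lemmas 2 and 3 then give $\hat\sigma\to1$ in probability, uniformly over the class. Theorem 1 and (7) show that the price is one.

*Part (ii).* Fix any $b>0$ and take $L=1$. Let $m$ be the largest integer with $2^{m-1}a_K\le1-\epsilon/2$. Then $m\le J$. Use the lattice priors with
$$\mathbb L=\{A:1\le|A^c|\le m\},\qquad\Omega=2\sqrt{J\log K}.$$
Since $|\mathbb L|\le(K+1)^J$, condition (9) holds. Under either prior, a coordinate in $\mathbb L$ is zero with probability
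$$p=(\log K)^{-1/2+o(1)}=K^{-\{1+o(1)\}a_K}.$$

*Step 1: enforcing strong heredity.* Given a draw $\theta$, let
$$\Delta=\{B:\ |B|\le m,\ \theta_{F^c}=0\text{ for all }F\subset B\}.$$
This family contains $\varnothing$ and is closed under subsets. Replace each zero coordinate $\theta_A$ with $A^c\notin\Delta$ by $1/Q$. The null effects are now exactly the complements of the members of $\Delta$, so strong heredity holds.

The change in $\theta$ has Euclidean norm at most $Q^{-1/2}$, and all error variances are at least one. It therefore changes each law in Lemma 4(b) by at most $Q^{-1/2}$ in total variation.

*Step 2: counting the null effects.* Fix $B$ with $|B|=i<m$. Call $k\notin B$ an *extension* of $B$ if, in the original draw, $\theta_{(F\cup\{k\})^c}=0$ for all $F\subset B$. Different values of $k$ involve disjoint sets of coordinates. The number of extensions is therefore binomial with parameters $K-i$ and $p^{2^i}$. By the choice of $m$, its mean is at least $K^{\epsilon/3}$.

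Apply Chernoff's inequality and a union bound over the at most $(K+1)^J$ sets $B$. With probability tending to one, every such $B$ has at least $Kp^{2^i}/4$ extensions.

If $B\in\Delta$ and $k$ is an extension of $B$, then $B\cup\{k\}\in\Delta$. Starting from $\varnothing$ and extending $m$ times produces each set at most $m!$ times. Hence
$$|\Delta|\ge\frac{K^mp^{2^m-1}}{4^m\,m!}\ge K^{m-2^ma_K-o(1)},$$
where we used $2^ma_K\le2$ and $m=O(\log\log K)$.

*Step 3: comparison with $T_K$.* The function $u-2^ua_K$ increases by $1-2^ua_K$ from $u$ to $u+1$. This increment is positive for $u<m$, is less than $\epsilon/2$ at $u=m$, and is negative for $u>m$. By (12),
$$|\Delta|\ge K^{-\epsilon/2-o(1)}T_K\ge t$$
with probability tending to one.

Both hypotheses of Lemma 4 now hold for $\mathcal C=\mathcal P_{\rm s}(t)$. Since $b$ is arbitrary, we may let $\lambda\to\infty$ in (6). Its right-hand side tends to $1-\alpha$. ∎

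### A.7. Proof of Corollary 1

Theorem 1, the upper bound in Section A.4 and Theorem 3(i) show that $\hat\sigma\to1$ in probability.

There are at most $(K+1)^D$ effects of order at most $D$. Lemma 1(b), applied to the largest absolute coordinate, gives $\max_{|A|\le D}|\xi_A|=O_{\mathbb P}(\sqrt{\log K})$. Every possible Bonferroni critical value is of order $\sqrt K$, whereas every nonzero effect under consideration has $|\theta_A|\ge Q^{\delta+1/2}$.

With probability tending to one, all possible tests therefore give the correct answer simultaneously. On that event, heredity and induction on $d$ show that each nonzero effect is tested and retained, and that no null effect is retained. ∎
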